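# Secret Key Agreement from non-measurable Deep Randomness is independent of ZFC

Claude

*Autonomous unpublished manuscript*

## Abstract

Two partners each toss an infinite sequence of fair coins, independently, and then talk over a public channel. We ask whether they can agree, with probability 1, on an infinite key that every function of the transcript guesses with probability 0. The conversation may be infinite and the strategies need not be measurable, but both probabilities must be ordinary Lebesgue probabilities. We prove that ZFC, if consistent, does not decide this question.

Under the Continuum Hypothesis or Martin's Axiom the answer is no. In Cohen's model three infinite messages suffice, and the key almost surely avoids any null set that the opponent selects after reading the transcript. Two messages never suffice. In a second model the partners obtain the same secrecy by exchanging one bit at a time. This gives a rigorous form, with no restriction on the passive opponent, to de Valroger's idea that secrecy can come from sources whose distribution cannot be known. The protocols cannot be implemented: we prove that they are necessarily infinite and non-measurable.

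---

Information theoretic key agreement starts from some advantage of the legitimate partners, such as a shared key, correlated noise, a quantum channel, or a bound on the opponent's memory. Partners who have only independent coins and a public channel are understood to have no chance [2, 3, 4].

De Valroger [1] observed that the argument for this uses Bayesian inference, and therefore needs a prior. He proposed to withhold the prior by means of « Deep Random Generators », private sources that diagonalize against the strategies of the opponent. We ask whether any source at all can achieve this against every opponent. The answer depends on the axioms of set theory.

## I. Introduction

### The security model

Let $\Omega=\{0,1\}^\omega$ carry the fair coin measure $\lambda$, and let $\mathrm P$ be the completed product measure on $\Omega^2$. The partners $A$ and $B$ hold private sequences $x$ and $y$, with $(x,y)$ drawn from $\mathrm P$.

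A *protocol* consists of finitely many messages, or of one message for each natural number. The speaker of each message is fixed in advance. The message is an arbitrary function of the speaker's coins and of the earlier messages. We write $T=T(x,y)$ for the whole transcript. The partners then compute keys in $\Omega$, again by arbitrary functions:

$$K_A=k_A(x,T),\qquad K_B=k_B(y,T).$$

The opponent is passive. He knows all these functions, reads all of $T$, and may apply any function to it.

### Definition of the security properties

A protocol is *reliable* if

$$\mathrm P(K_A\ne K_B)=0. \tag{R}$$

It is *unguessable* if, for every function $Z$ from transcripts to $\Omega$,

$$\mathrm P\big(Z(T)=K_A\big)=0. \tag{U}$$

It is *almost surely secret* if, for every function $E$ from transcripts to $\lambda$-null subsets of $\Omega$,

$$\mathrm P\big(K_A\in E(T)\big)=0. \tag{S}$$

Each equation asserts that the event is contained in a Borel null set. No extension of the measure, and no choice of an order of integration, is involved.

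Property (S) implies (U). It says that the key obeys every almost sure law of fair coins, even a law chosen after the conversation. It is an asymptotic property and does not protect a prescribed finite part of the key. Proposition 1 gives its meaning for entropy, prediction and encryption.

If the opponent tosses coins of his own, (U) and (S) hold for every value of those coins. His overall probability of success is therefore 0 whenever it is defined.

### Shannon, Maurer and the need for a distribution

When the strategies are measurable, $x$ and $y$ remain independent given $T$. The opponent can draw a fresh $y'$ from the conditional law of $y$, and $k_B(y',T)$ then matches $K_A$ as often as $K_B$ does.

Hiding the law does not defeat all opponents, since one of them happens to use the right law. In [1] this difficulty is met by the Deep Random assumption, which confines the opponent to estimators derived from symmetric priors. We make no such assumption. The remaining possibility is that the messages have no law at all, although agreement and guessing still have probabilities.

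**Main Theorem.** *If ZFC is consistent, the existence of a protocol satisfying (R) and (U) is independent of ZFC. The same is true with (S) in place of (U). Both assertions remain true if the protocol must have three messages, or if instead every message must be a single bit.*

### Deep Random Generation

We borrow the name of the generator from [1], but give it a different definition. As usual, $\omega_1$ and $\omega_2$ are the least ordinals of sizes $\aleph_1$ and $\aleph_2$. A bounded set of ordinals is *closed* if it contains the supremum of each of its nonempty subsets. A *state* is a pair $(I,a)$, where $I\subseteq\omega_2$ is countable and closed, and $0,a\in I$.

A **Deep Random Generator** (DRG) is a map $x\mapsto(I_x,a_x)$ from $\Omega$ to states, with two properties.

**(D1)** For each $\gamma<\omega_2$, almost every $x$ satisfies $\gamma\in I_x$ and $\gamma\le a_x$.

**(D2)** For $\mathrm P$-almost every $(x,y)$, the set $I_x\cap I_y$ has an element $\theta\ge\min(a_x,a_y)$.

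Think of the ordinals below $\omega_2$ as names of opponents. By (D1), a partner obtains a countable list that almost surely contains the actual opponent, and he can diagonalize against a countable list. Property (D2) will let the partners select the same list without revealing it.

### Earlier work

Woodruff and van Dijk [5] proved key agreement impossible in an algebraic model with unbounded computation and random real numbers. Patarin [6] studied parties who perform transfinitely many operations, and found the public key case much less clear than the secret key case.

The closest cryptographic result we know is Csirmaz's non-measurable secret sharing [7, Section 3], built on an example of Tardos. There the secret is independent of a share and is nevertheless a function of it. That scheme is secure only against measurable opponents, whereas (U) allows the opponent every function.

Pitowsky [8] used non-measurable functions under the Continuum Hypothesis (CH) to evade Bell's theorem, and Farah and Magidor [9] showed that the existence of his functions is independent of ZFC. Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [10] found a learning problem that is independent of ZFC. We know of no earlier independence result for key agreement, and of no earlier protocol with (R) and (U) in any model.

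Several of our tools are classical.

- Lemma 4 is an instance of the interpolation argument for Cohen extensions that underlies the weak Freese–Nation property (Fuchino, Koppelberg and Shelah [11]).
- Lemma 3 is a standard property of Cohen reals [12].
- The heights of Section II come from the usual construction of an eventually increasing $\omega_2$-sequence of functions on $\omega_1$.
- The forcing of Lemma 5 is a variation on almost disjoint coding [13].
- The attack in Theorem 4(i) picks the least consistent hypothesis, as Hardin and Taylor do [14].

Section II fixes notation. Section III presents the three-message protocol. Section IV explains when the generator exists and what no protocol can do, and Section V concludes. Annex 1 proves Theorems 1 and 2, and Annex 2 proves Theorems 3 and 4.

## II. Notations and first considerations

We write $s|n$ for the first $n$ bits of $s$, and $s=^*s'$ when two sequences differ in finitely many places. The section of $G\subseteq\Omega^2$ at $x$ is $G_x=\{y:(x,y)\in G\}$.

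We put $\mathfrak c=2^{\aleph_0}$. The cardinal $\mathrm{cov}(\mathcal N)$ is the least number of null sets that cover $\Omega$, and $\mathrm{non}(\mathcal N)$ is the least size of a non-null set. Both lie between $\aleph_1$ and $\mathfrak c$.

**Proposition 1.** *Assume (S), and write $K=K_A$.*

*(i) Let the opponent attach to each transcript $t$ any probability measure $Q_t$ on $\Omega$. Almost surely there is a constant $c$ such that $-\log_2Q_T(K|n)\ge n-c$ for all $n$.*

*(ii) Let him predict bit $n$ of $K$ by any function of $T$ and $K|n$. Almost surely his rate of success tends to $1/2$.*

*(iii) Cut $K$ into disjoint strings $K_{n,i}\in\{0,1\}^n$, for $n\ge1$ and $i<2^n$. Encrypt $m\in\{0,1\}^n$ as $(i,m\oplus K_{n,i})$, with $i$ fresh and uniform. Fix any test, that is, any Boolean function of $T$ and one ciphertext. Almost surely, for all large $n$, its acceptance probabilities over $i$ differ by at most $2^{-n/3}$ between any two messages of length $n$.*

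■ By (S) it suffices to fix $t$ and to check that each assertion holds for $\lambda$-almost every $K$.

For (i), $2^nQ_t(K|n)$ is a nonnegative martingale, hence almost surely bounded. For (ii), the successes are independent fair bits.

For (iii), the acceptance probability of $m$ is an average of $2^n$ independent bits, and its mean does not depend on $m$. By Hoeffding's inequality it deviates from that mean by more than $\frac12 2^{-n/3}$ with probability at most $2\exp(-\frac12 2^{n/3})$. Sum over the $2^n$ messages and apply the Borel–Cantelli lemma. ■

Part (i) is a prior-free form of the entropy condition of [1]. Whatever posterior the opponent adopts, the first $n$ key bits cost him $n-O(1)$ bits of description. Under (R) they cost $B$ nothing.

The next fact is the familiar rectangle property. It needs no measurability.

**Proposition 2.** *If $T(x,y)=T(x',y')=t$, then $T(x',y)=t$. Hence $T^{-1}(t)$ is a rectangle $X_t\times Y_t$.*

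■ Suppose that the run on $(x',y)$ has followed $t$ so far. If $A$ speaks next, her view is the same as on $(x',y')$. If $B$ speaks next, his view is the same as on $(x,y)$. In both cases the next message is that of $t$. ■

We now fix the public data of our protocol. For each $\beta<\omega_2$, choose a surjection $e_\beta:\omega_1\to[0,\beta]$ with $e_\beta(0)=\beta$. For $\delta<\omega_1$, put

$$D_\delta(\beta)=\{e_\beta(\eta):\eta\le\delta\}.$$

These sets are countable, contain $\beta$, and increase with $\delta$ to $[0,\beta]$. Define the *height* by recursion on $\beta$:

$$h_\delta(\beta)=\sup\{h_\delta(\alpha)+1:\ \alpha\in D_\delta(\beta),\ \alpha<\beta\}.$$

Every height is a countable ordinal, and $h_\delta(0)=0$. Say that $\delta$ *resolves* $I\subseteq\omega_2$ if $\alpha\in D_\delta(\beta)$ whenever $\alpha\le\beta$ are both in $I$.

**Proposition 3.** *Every countable $I\subseteq\omega_2$ is resolved by some $\delta<\omega_1$. If $\delta$ resolves $I$ and $\delta\le\varepsilon<\omega_1$, then $\varepsilon$ resolves $I$, and $h_\varepsilon$ is strictly increasing on $I$.*

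■ Each of the countably many pairs in $I$ imposes a countable lower bound on $\delta$. If $\alpha<\beta$ and $\alpha\in D_\varepsilon(\beta)$, then $h_\varepsilon(\alpha)<h_\varepsilon(\beta)$ by definition. ■

## III. Presentation of the protocol and of its almost sure secrecy

Assume that a DRG exists. The protocol $\mathcal P$ runs as follows.

***Step 1 – Deep Random Generation:*** *$A$ computes $(I,a)=(I_x,a_x)$, and $B$ computes $(J,b)=(I_y,a_y)$.*

***Step 2 – Resolution:*** *$A$ publishes the least $\delta$ that resolves $I$.*

***Step 3 – Enlargement:*** *$B$ forms the countable set*

$$J^*=\bigcup_{\beta\in J}D_\delta(\beta)\ \supseteq J.$$

*He publishes the least $\varepsilon\ge\delta$ that resolves $J^*$, together with $u=h_\varepsilon(b)$.*

***Step 4 – Selection:*** *$A$ computes*

$$S=\{\alpha\in I:\ \alpha\le a,\ h_\varepsilon(\alpha)\le u\},\qquad \kappa_A=\sup S,$$

*and publishes $v=h_\varepsilon(\kappa_A)$.*

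***Step 5 – Recovery:*** *$B$ takes for $\kappa_B$ the least $\beta\in J^*$ with $h_\varepsilon(\beta)=v$, or $0$ if there is none.*

***Step 6 – Privacy Amplification:*** *The keys are $\Pi(\kappa_A,T)$ and $\Pi(\kappa_B,T)$, for a public function $\Pi$ constructed in Annex 1.*

The transcript is $T=(\delta,\varepsilon,u,v)\in\omega_1^4$. Through a fixed injection of $\omega_1$ into $\Omega$, each of the three messages can be written as an infinite bit string.

Here is the role of the steps. Step 2 tells $B$ how far to enlarge his list so that it contains everything that $A$ holds below a common element. By (D2), some common element lies at or above the smaller of the thresholds $a$ and $b$. The heights then let the partners compare ordinals without naming them.

The common ordinal almost surely exceeds any given bound in $\omega_2$, while there are only $\aleph_1$ transcripts. The guesses of any one opponent are therefore almost surely too small. Step 6 improves this to (S) by diagonalizing against the opponents named in $D_\delta(\kappa_A)$.

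**Theorem 1.** *Suppose that a DRG exists. Then $\Pi$ can be chosen so that $\mathcal P$ satisfies (R) and (U). If moreover $2^{\aleph_1}=\aleph_2$, it can be chosen so that $\mathcal P$ satisfies (R) and (S).*

The proof is in Annex 1.

### Parallel with Merkle's puzzles

In Merkle's scheme [15] the partners also come to share one item of a private list, and designate it in public by a label. His opponent can invert the label, at a higher cost than the partners pay. In $\mathcal P$ the label is a height, and cost plays no part. The label is injective on each partner's countable list, but it cannot be injective on $\omega_2$.

## IV. Discussion about Deep Random generation

### Generation from Cohen reals

**Theorem 2.** *After adding $\aleph_2$ Cohen reals to any model of ZFC, a DRG exists.*

In such a model each sequence $x$ depends on countably many of the Cohen reals, and $I_x$ lists them. A sequence that does not depend on the $\gamma$-th Cohen real falls into a null set coded by that real. This is the source of (D1).

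For (D2), cut $x$ and $y$ into blocks of lengths $1,2,3,\dots$ With probability 1 they differ in all but finitely many blocks. Disjoint sets of Cohen reals cannot coordinate to keep two sequences apart forever. The reason why $x$ and $y$ stay apart must therefore be found among the Cohen reals that they have in common. Annex 1 makes this precise.

### Conversations of one bit at a time

In $\mathcal P$ a partner reads an infinite message before he answers. With more forcing this can be avoided.

**Theorem 3.** *If ZFC is consistent, it is consistent with the existence of a protocol that has one-bit messages, has $\aleph_1$ possible transcripts, and satisfies (R) and (S).*

*In this protocol the keys are computed after the conversation. During the conversation each partner also outputs a raw key, each bit of which depends on his coins and on finitely many messages. Almost surely the two raw keys are equal up to finitely many errors. For every function $Z$, almost surely $Z(T)$ differs from them in infinitely many places.*

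The protocol has the architecture proposed in [1]. A private generator turns the coins into infinite lookup tables. A fixed elementary program then reads the tables to produce the messages and the raw keys.

### What no generator can do

**Theorem 4 (ZFC).** *Suppose that a protocol satisfies (R) and (U). Then:*

*(i) $\mathrm{cov}(\mathcal N)<\mathrm{non}(\mathcal N)$.*

*(ii) The protocol has at least three messages.*

*(iii) Every transcript has probability 0. In particular, almost surely the conversation does not end after finitely many bits.*

*(iv) If the transcripts are points of $\Omega$, then $T$ is not $\mathrm P$-measurable. If moreover there are only $\aleph_1$ of them, no countably additive extension of $\mathrm P$ makes $T$ measurable.*

*Under CH, property (U) alone implies that the event $\{K_A=K_B\}$ contains no set of positive measure.*

By (ii), the number of messages in $\mathcal P$ is optimal. By (iv), the conversation of Theorem 3 has no distribution compatible with the coins, so the opponent has no prior to discover.

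The Main Theorem follows. Adding $\aleph_2$ Cohen reals to a model of the Generalized Continuum Hypothesis (GCH) gives Cohen's model, where $2^{\aleph_1}=\aleph_2$. There Theorems 1 and 2 give three messages with (R) and (S). Theorem 3 gives a model with one-bit messages. Under CH or Martin's Axiom, $\mathrm{cov}(\mathcal N)=\mathrm{non}(\mathcal N)=\mathfrak c$ [12], so Theorem 4(i) excludes every protocol with (R) and (U).

## V. Conclusion and further directions

Once measurability of the strategies is dropped, ZFC cannot prove that key agreement from independent coins is impossible. This holds even though the opponent is unrestricted and the events in the definition have probability 0 or 1. In this sense the idea of Deep Randomness can be realized with no assumption on the opponent.

Our results do not support the finite protocol of [1], or its proposal to build the generator from classical computing resources. Such a generator has a distribution, and the classical attack applies to it.

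We leave three questions open.

1. Is $\mathrm{cov}(\mathcal N)<\mathrm{non}(\mathcal N)$ sufficient for (R) and (U)? The Hechler and Mathias models are natural tests.
2. Are one-bit messages possible in Cohen's model itself?
3. Can a key that is output during the conversation, with finitely many errors allowed, satisfy (S)?

## VI. Annex 1: Proofs of Theorems 1 and 2

### Analysis of the protocol

**Lemma 1. (Synchronization lemma)** *Let $(I,a)$ and $(J,b)$ be states, and put $c=\min(a,b)$. If some $\theta\in I\cap J$ satisfies $\theta\ge c$, then*

$$\kappa_A=\kappa_B=\max\,(I\cap[0,c])\qquad\text{and}\qquad I\cap[0,c]\subseteq D_\delta(\kappa_A).$$

■ Write $h=h_\varepsilon$. By Proposition 3, $h$ is strictly increasing on $I$ and on $J^*$. Since $\delta$ resolves $I$ and $\theta\in I\cap J$,

$$I\cap[0,\theta]\subseteq D_\delta(\theta)\subseteq J^*. \tag{1}$$

We claim that $S=I\cap[0,c]$.

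Let $\alpha\in I$ with $\alpha\le c$. Then $\alpha\in J^*$ by (1). Also $b\in J^*$ and $\alpha\le b$, so $h(\alpha)\le h(b)=u$. Since $\alpha\le a$, we get $\alpha\in S$.

Conversely, let $\alpha\in S$. We first show that $\alpha\le\theta$. This is clear if $a\le\theta$. Otherwise $b\le\theta$, and $b,\theta\in J^*$, so $h(\alpha)\le h(b)\le h(\theta)$. As $\alpha,\theta\in I$, this gives $\alpha\le\theta$. Now (1) gives $\alpha\in J^*$, and then $h(\alpha)\le h(b)$ gives $\alpha\le b$. Together with $\alpha\le a$, this proves the claim.

The set $I$ is closed and $0\in S$. Hence $\kappa_A$ is the largest element of $I\cap[0,c]$. It lies in $J^*$ by (1), and $h$ is injective on $J^*$, so $\kappa_B=\kappa_A$. The last inclusion holds because $\delta$ resolves $I$. ■

Fix $\gamma<\omega_2$. By (D1), almost surely $\gamma\in I_x$ and $\gamma\le\min(a_x,a_y)$. By (D2), the hypothesis of Lemma 1 holds almost surely. Therefore:

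$$\text{for every }\gamma<\omega_2,\text{ almost surely }\ \kappa_A=\kappa_B\ \text{ and }\ \gamma\in D_\delta(\kappa_A). \tag{2}$$

**Lemma 2. (Amplification lemma)** *Assume $2^{\aleph_1}=\aleph_2$. Consider a conversation with at most $\aleph_1$ possible transcripts, after which the partners hold ordinals $\kappa_A,\kappa_B<\omega_2$. Suppose that (2) holds, with $\delta=\delta(T)<\omega_1$ a function of the transcript. Then, for some function $\Pi$, the keys $\Pi(\kappa_A,T)$ and $\Pi(\kappa_B,T)$ satisfy (R) and (S).*

■ There are at most $\mathfrak c^{\aleph_1}=2^{\aleph_1}=\aleph_2$ functions from transcripts to Borel null sets. List them as $E_\gamma$, for $\gamma<\omega_2$. A countable union of null sets does not cover $\Omega$, so we can choose

$$\Pi(\kappa,t)\in\Omega\setminus\bigcup_{\gamma\in D_{\delta(t)}(\kappa)}E_\gamma(t).$$

Property (R) follows from (2).

Let $E$ be any function from transcripts to null sets. For some $\gamma$ we have $E(t)\subseteq E_\gamma(t)$ for all $t$. By (2), almost surely $\gamma\in D_{\delta(T)}(\kappa_A)$, and then $\Pi(\kappa_A,T)\notin E(T)$. This is (S). ■

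**Proof of Theorem 1.**

■ By (D1), the values $a_x$ are unbounded in $\omega_2$. Hence $\mathfrak c\ge\aleph_2$. Choose distinct points $z_\kappa\in\Omega$ for $\kappa<\omega_2$, and put $\Pi(\kappa,t)=z_\kappa$. Property (R) follows from (2).

A function $Z$ on $\omega_1^4$ takes at most $\aleph_1$ values. So there is $\gamma<\omega_2$ such that no $z_\kappa$ with $\kappa\ge\gamma$ is a value of $Z$. By (2), almost surely $\kappa_A\ge\gamma$. This proves (U).

If $2^{\aleph_1}=\aleph_2$, take $\Pi$ from Lemma 2 instead. ■

### Construction of the generator

We use the following standard facts about forcing [16].

- A ccc forcing preserves cardinals. Every countable set of ordinals in the extension is contained in a countable set of the ground model.
- A ccc forcing of size at most $\aleph_2$ preserves $2^{\aleph_1}=\aleph_2$.
- In a product forcing, the generic filter of each factor is generic over the extension by the other factor.

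Let $V$ be the ground model. Let $\mathcal U_k$ be the countably infinite family of clopen subsets of $\Omega$ of measure at most $2^{-k}$. We present Cohen forcing as the set of finite partial functions $p$ on $\omega_2\times\omega$ with $p(\gamma,k)\in\mathcal U_k$, ordered by extension.

Work in the generic extension. The generic filter provides clopen sets $U_{\gamma,k}\in\mathcal U_k$. By the Borel–Cantelli lemma, each set

$$N_\gamma=\{x:\ x\in U_{\gamma,k}\text{ for infinitely many }k\}$$

is null.

For $R\subseteq\omega_2$ in $V$, let $V_R$ be the extension of $V$ by the coordinates in $R$. By the ccc, each $x\in\Omega$ has a name that uses countably many coordinates. So $x\in V_I$ for some countable $I\in V$.

Cut each $x\in\Omega$ into consecutive blocks $x[n]\in\{0,1\}^n$, for $n\ge1$. A *trap* is a sequence $C=(C_n)_{n\ge1}$ of sets $C_n\subseteq\{0,1\}^n$ such that $|C_n|\le2^{n-1}$ for infinitely many $n$. It *catches* $x$ if $x[n]\in C_n$ for all $n$. In particular, $x$ is caught by its own trap, given by $C_n=\{x[n]\}$.

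**Lemma 3. (Covering lemma)** *If $\gamma\notin R$, every $x$ caught by a trap of $V_R$ belongs to $N_\gamma$.*

■ Let $C\in V_R$ be a trap. For each $k$, take the least $m$ such that the constraints $x[n]\in C_n$ for $n\le m$ define a set of measure at most $2^{-k}$. Call this clopen set $W_k$. Every $x$ caught by $C$ lies in every $W_k$.

The sequence $(W_k)$ belongs to $V_R$, and the coordinate $\gamma$ is generic over $V_R$. For each $k_0$, the conditions with $p(\gamma,k)=W_k$ for some $k\ge k_0$ are dense. Hence $U_{\gamma,k}=W_k$ for infinitely many $k$. ■

**Lemma 4. (Common Trap lemma)** *Let $I,J\in V$ be subsets of $\omega_2$, and let $x\in V_I$ and $y\in V_J$. If $x[n]\ne y[n]$ for all large $n$, then a trap of $V_{I\cap J}$ catches $x$ or $y$.*

■ Put $R=I\cap J$. The model $V_{I\cup J}$ is an extension of $V_R$ by the product of the Cohen forcings on $I\setminus R$ and on $J\setminus R$. In $V_R$, take a name $\dot x$ for $x$ in the first factor and a name $\dot y$ for $y$ in the second.

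For some $m$, a condition $(p,q)$ of the generic filter forces $\dot x[n]\ne\dot y[n]$ for all $n\ge m$. Define in $V_R$:

$$C_n=\{s\in\{0,1\}^n:\ \text{some extension of }p\text{ forces }\dot x[n]=s\},$$

$$C'_n=\{s\in\{0,1\}^n:\ \text{some extension of }q\text{ forces }\dot y[n]=s\}.$$

Then $x[n]\in C_n$ and $y[n]\in C'_n$ for all $n$.

Suppose that $n\ge m$ and $s\in C_n\cap C'_n$, with witnesses $p'$ and $q'$. Then $(p',q')$ extends $(p,q)$ and forces $\dot x[n]=\dot y[n]$, which is impossible.

So for each $n\ge m$ the two sets are disjoint, and one of them has at most $2^{n-1}$ elements. One of the sequences $C$ and $C'$ has this property infinitely often. That sequence is the required trap. ■

**Proof of Theorem 2.**

■ Let $a_x$ be the least $\alpha<\omega_2$ such that a trap of $V_{[0,\alpha]}$ catches $x$. It exists, because $x$ and its own trap lie in some $V_I$ with $I$ countable.

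The closure of a countable set of ordinals is countable. So we can choose a countable closed $I_x\in V$ with $0,a_x\in I_x$ and $x\in V_{I_x}$.

For (D1), fix $\gamma$ and let $x\notin N_\gamma$. Lemma 3 with $R=I_x$, applied to the own trap of $x$, gives $\gamma\in I_x$. Lemma 3 with $R=[0,a_x]$ gives $\gamma\le a_x$.

For (D2), note that $\mathrm P(x[n]=y[n])=2^{-n}$. The pairs that differ in all large blocks therefore form a Borel set of measure 1. Take such a pair. The set $I_x\cap I_y$ is closed and contains 0, so it has a largest element $\theta$. By Lemma 4, a trap of $V_{I_x\cap I_y}\subseteq V_{[0,\theta]}$ catches $x$ or $y$. Hence $\min(a_x,a_y)\le\theta$. ■

## VII. Annex 2: Proofs of Theorems 3 and 4

### The Streaming lemma and its application

We must let a partner answer an infinite message while he is still receiving it. Waiting is dangerous, because the pattern of delays would be public and could take more than $\aleph_1$ values. The next lemma gives answers with no waiting and with finitely many wrong bits. A *table* is a function from finite bit strings to bits.

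**Lemma 5. (Streaming lemma)** *Let $\Sigma\subseteq\Omega$, let $L$ be a set, and let $\mathcal F$ be a set of functions $\Sigma\to L$, all three of size at most $\aleph_2$. A ccc forcing of size at most $\aleph_2$ adds sequences $w_\ell\in\Omega$ for $\ell\in L$, and tables $\Phi_f$ for $f\in\mathcal F$, such that:*

*(i) if $\ell\ne\ell'$, then $w_\ell$ and $w_{\ell'}$ differ in infinitely many places;*

*(ii) for all $f\in\mathcal F$ and $s\in\Sigma$, we have $\Phi_f(s|n)=w_{f(s)}(n)$ for all large $n$.*

■ A condition consists of:

- a length $n\in\omega$;
- strings $w_\ell\in\{0,1\}^n$, for finitely many $\ell$;
- tables $\Phi_f$ defined on the strings of length less than $n$, for finitely many $f$;
- a finite set of *promises* $(f,s)\in\mathcal F\times\Sigma$.

For each promise $(f,s)$, both $\Phi_f$ and $w_{f(s)}$ must be present. Distinct promises $(f,s)$ and $(f,s')$ must be *separated*, which means $s|n\ne s'|n$.

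A condition of length $n'\ge n$ extends one of length $n$ if it extends its strings and tables, contains its promises, and satisfies

$$\Phi_f(s|i)=w_{f(s)}(i)\qquad(n\le i<n') \tag{3}$$

for every old promise $(f,s)$. This is a partial order of size at most $\aleph_2$.

Any condition can be *padded* to any greater length by filling all new entries with 0. Both sides of (3) are then 0.

*The ccc.* Take uncountably many conditions. By the $\Delta$-system lemma, two of them have the same length and agree on the strings and tables that they both mention. Take the union of their strings and tables. Pad it until all their promises are separated, and keep all the promises. This is a common extension.

*Dense sets.* Padding makes the length as large as we wish. A missing string or table can be added with arbitrary entries. A missing promise can be added, once its string and table are present, after padding far enough to separate it from the others.

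Finally, let $\ell\ne\ell'$ be present in a condition of length $n$. Extend all the strings by one bit, so that $w_\ell(n)\ne w_{\ell'}(n)$. For each promise put $\Phi_f(s|n)=w_{f(s)}(n)$. Separation ensures that these assignments do not conflict. Fill the other new entries with 0.

A generic filter therefore gives total sequences and tables that satisfy (i). Each pair $(f,s)$ is promised by some condition of the filter, so (3) gives (ii). ■

**Proof of Theorem 3.**

■ Start from a model $V^0$ of GCH, and choose the functions $e_\beta$ there. Let $\mathcal S$ be the set of states of $V^0$. It has size $\aleph_2^{\aleph_0}=\aleph_2$. Put

$$M_1=\omega_1,\qquad M_2=\omega_1^3,\qquad M_3=\omega_1^4,\qquad M_4=\omega_2.$$

For each state in $\mathcal S$, Steps 3 to 5 define four total functions in $V^0$:

- the answer of $B$, which is $\delta\mapsto(\delta,\varepsilon,u)$, from $M_1$ to $M_2$;
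- the answer of $A$, which is $(\delta,\varepsilon,u)\mapsto(\delta,\varepsilon,u,v)$, from $M_2$ to $M_3$;
- the outputs $\kappa_A$ and $\kappa_B$, from $M_3$ to $M_4$.

For $j=1,2,3$, let $\mathcal F_j$ be the set of all these functions from $M_j$ to $M_{j+1}$.

*The model.* In $V^0$, choose codes $w^1_m\in\Omega$ for $m\in M_1$, any two of which differ in infinitely many places. Then do the following for $j=1,2,3$ in turn.

Let $\Sigma_j$ be the set of sequences $s$ such that $s=^*w^j_m$ for some $m\in M_j$, and let $d_j(s)$ be this unique $m$. The set $\Sigma_j$ has size $\aleph_1$ and is the same in all later extensions. Force as in Lemma 5, with

$$\Sigma=\Sigma_j,\qquad L=M_{j+1},\qquad \mathcal F=\{f\circ d_j:f\in\mathcal F_j\}.$$

This gives codes $w^{j+1}_m$ for $m\in M_{j+1}$, and a table for each $f\in\mathcal F_j$.

Finally, add $\aleph_2$ Cohen reals. All four forcings are ccc and of size at most $\aleph_2$. So cardinals are preserved and $2^{\aleph_1}=\aleph_2$ still holds.

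By Theorem 2 there is a DRG. Each $I_x$ is contained in a countable closed set of $V^0$, and enlarging the sets $I_x$ preserves (D1) and (D2). We may therefore assume that all states of the DRG belong to $\mathcal S$.

*The conversation.* From her state, $A$ obtains $\delta$, the table $\Phi^A$ of her answer, and the table $\Psi^A$ of her output. From his state, $B$ obtains the corresponding tables $\Phi^B$ and $\Psi^B$. At each time $n$, three bits are published, by $A$, $B$ and $A$ respectively:

$$s_1(n)=w^1_\delta(n),\qquad s_2(n)=\Phi^B(s_1|n),\qquad s_3(n)=\Phi^A(s_2|n).$$

The raw key bits are $\Psi^A(s_3|n)$ and $\Psi^B(s_3|n)$.

Let $\delta,\varepsilon,u,v,\kappa_A,\kappa_B$ be the values produced by $\mathcal P$ on the same two states. Applying Lemma 5(ii) three times gives, for every $(x,y)$,

$$s_2=^*w^2_{(\delta,\varepsilon,u)},\qquad s_3=^*w^3_{(\delta,\varepsilon,u,v)},$$

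and shows that the raw keys equal $w^4_{\kappa_A}$ and $w^4_{\kappa_B}$ up to finitely many errors.

*Security.* The transcript lies in $\Sigma_1\times\Sigma_2\times\Sigma_3$, which has size $\aleph_1$. It determines $(\delta,\varepsilon,u,v)$, so each partner can compute his ordinal after the conversation. Statement (2) holds, and Lemma 2 gives keys with (R) and (S).

By (2), the raw keys almost surely agree up to finitely many errors. Let $Z$ be any function of the transcript. By Lemma 5(i), each value $Z(t)$ satisfies $Z(t)=^*w^4_\kappa$ for at most one $\kappa$. At most $\aleph_1$ ordinals arise in this way, so they all lie below some $\gamma<\omega_2$. Almost surely $\kappa_A\ge\gamma$, which proves the last assertion. ■

### The attacks

**Lemma 6.** *Assume (U), and let $G$ be a Borel set on which $K_A=K_B$. Then $G\cap T^{-1}(t)$ is null for every $t$.*

■ Write $T^{-1}(t)=X_t\times Y_t$. Choose a countable $X'\subseteq X_t$ for which $W=\bigcup_{x'\in X'}G_{x'}$ has the largest possible measure. The supremum is attained, because a countable union of countable sets is countable. Then $\lambda(G_x\setminus W)=0$ for every $x\in X_t$.

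The points of $G\cap T^{-1}(t)$ with $y\notin W$ therefore lie in the Borel set

$$\{(x,y)\in G:\ y\notin W,\ \lambda(G_x\setminus W)=0\},$$

which is null by Fubini's theorem.

At any other point of $G\cap T^{-1}(t)$, we have $y\in G_{x'}$ for some $x'\in X'$. Since $T(x',y)=t$, it follows that

$$k_A(x,t)=k_B(y,t)=k_A(x',t).$$

So $K_A$ takes countably many values on these points. Each value has probability 0, by (U) with a constant $Z$. ■

**Lemma 7.** *Assume (U). Then $T$ takes fewer than $\mathfrak c$ values on some Borel set $H$ of measure 1.*

■ Suppose not. List the Borel sets of measure 1 as $H_i$, for $i<\mathfrak c$. Recursively choose $(x_i,y_i)\in H_i$ with pairwise distinct transcripts $t_i$. Put $Z(t_i)=k_A(x_i,t_i)$, and define $Z$ arbitrarily elsewhere. The set where $Z$ succeeds meets every $H_i$, so it is not null. This contradicts (U). ■

**Proof of Theorem 4.**

■ We begin with the last assertion. Under CH, $T$ takes countably many values on the set $H$ of Lemma 7. By Lemma 6, every Borel set on which the keys agree is then null.

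Now assume (R) and (U). Let $G$ be a Borel set of measure 1 on which the keys agree. The set $\Omega_0=\{x:\lambda(G_x)=1\}$ has measure 1. By Fubini's theorem, almost all sections of a null set are null. So (U) fails if, for some $Z$, the set where $Z$ succeeds has non-null sections at a non-null set of points $x$.

(i) Suppose that $\nu=\mathrm{non}(\mathcal N)\le\mathrm{cov}(\mathcal N)$. Take a non-null set $\{x_i:i<\nu\}\subseteq\Omega_0$. Given $t$, let $i(t)$ be the least $i$ with $x_i\in X_t$, and put $Z(t)=k_A(x_{i(t)},t)$. If there is no such $i$, define $Z(t)$ arbitrarily.

Fix $j<\nu$. The complement of $Y=\bigcap_{i\le j}G_{x_i}$ is a union of fewer than $\mathrm{cov}(\mathcal N)$ null sets. Hence $Y$ is not null.

Let $y\in Y$ and $t=T(x_j,y)$. Then $i=i(t)\le j$, and $T(x_i,y)=t$ by Proposition 2. Both $(x_i,y)$ and $(x_j,y)$ lie in $G$, so

$$Z(t)=k_A(x_i,t)=k_B(y,t)=k_A(x_j,t).$$

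Thus $Z$ succeeds on a non-null section at every $x_j$, contrary to (U).

(ii) Suppose that there are at most two messages. By (R), property (U) also holds for $K_B$, so we may assume that $A$ speaks first. By merging messages or adding empty ones, we may assume that $A$ sends $m(x)$ and that $B$ answers.

For each value $m$ taken on $\Omega_0$, choose $x_m\in\Omega_0$ that sends it. For a transcript $t$ that begins with $m$, put $Z(t)=k_A(x_m,t)$.

Let $x\in\Omega_0$ and $m=m(x)$. For every $y$ we have $T(x_m,y)=T(x,y)$. If $y\in G_x\cap G_{x_m}$, then $Z(T)=K_B=K_A$. So $Z$ succeeds on a section of measure 1 at every $x\in\Omega_0$, contrary to (U).

(iii) The first assertion is Lemma 6. The second follows because there are countably many finite bit strings.

(iv) Suppose that $T$ is $\mathrm P$-measurable. We can shrink the set $H$ of Lemma 7, keeping it Borel and of measure 1, so that $T$ is Borel on it. Then $T[H]$ is an analytic set of size less than $\mathfrak c$. It is therefore countable, by the perfect set theorem [17]. This contradicts (iii).

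Finally, suppose that $T$ takes $\aleph_1$ values and is measurable for a countably additive extension of $\mathrm P$. Its law $\mu$ is a Borel probability measure on $\Omega$, and has no atoms by (iii). So $\mu$ is Borel isomorphic to $\lambda$ [17]. By (i), $\mathrm{non}(\mathcal N)>\aleph_1$. The range of $T$ is therefore contained in a Borel set of $\mu$-measure 0, which is absurd. ■
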